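\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\gril}{\hat{\bb}(\mathrm{Gril})}
\newcommand{\ada}{\hat{\bb}(\mathrm{AdaGril})}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the oracle property of the adaptive Gril estimator
with a diverging number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Anbari and Mkhadri (2013) showed that the adaptive Generalized Ridge-Lasso
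(AdaGril) is selection consistent and asymptotically normal in a linear model
with $p=n^{\nu}$ predictors, $0\le\nu<1$. We give a short proof of their
theorem. It rests on one deterministic comparison between a penalized fit and
an ordinary least squares fit. Applied to the full model, the comparison
controls the adaptive weights. Applied to the true model, it shows that AdaGril
has the right support and lies within $o_P(n^{-1/2})$ of the oracle least
squares estimator in Euclidean norm. The proof also covers $p=n^{\nu+o(1)}$ for
every $0<\nu<1$. An example shows that for $\nu=0$ and unbounded $p$ the tuning
conditions have to be strengthened, and we give a sufficient strengthening.
\end{abstract}

\noindent{\bf Keywords and phrases}: Adaptive Lasso, Elastic Net, Oracle
Property, Diverging Dimension.

\section{Introduction}

This note concerns the linear regression model
\begin{equation}\label{model}
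\y=\X\bb^*+\be ,
\end{equation}
in which $\X=(\mathbf{x}_1,\dots,\mathbf{x}_p)=(x_{ij})$ is a deterministic
$n\times p$ matrix and the errors $\varepsilon_i$ are drawn independently from
a fixed law with mean $0$ and variance $\sigma^2$. The dimension $p$, the vector
$\bb^*$ and its support $\A=\{j:\beta_j^*\ne0\}\neq\emptyset$ may all change
with $n$. An estimator has the oracle property (Fan and Li 2001) if it finds
$\A$ with probability tending to one and has the same limit law as least
squares computed with $\A$ known.

Zou (2006) obtained this property for the adaptive Lasso with $p$ fixed. Zou and
Zhang (2009) added a ridge penalty and let $p$ diverge. Their estimator is the
adaptive Elastic Net (AdaEnet), later studied for $p>n$, under other
assumptions, by Yang and Yang (2014). A general quadratic penalty
$\bb^t\Q\bb$ was combined with adaptive weights by Slawski et al.\ (2010) and,
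in diverging dimension, by El Anbari and Mkhadri (2013), who called the
resulting estimator AdaGril. Its oracle property is their main result
(Theorem 3.4 of the arXiv version, whose numbering we use).

The only earlier proof of that theorem known to us is theirs. It extends the
proof of Zou and Zhang (2009), refers to it for several steps, and has four
stages. A mean squared error bound is derived through a ridge estimator. The
adaptive problem is then restricted to $\A$, and its solution is shown to solve
the full problem by truncating the weights and estimating four error terms. A
separate argument excludes false zeros. Finally, the limit law is extracted
through a second ridge estimator, restricted to $\A$.

We replace these stages by two applications of one lemma, whose proof takes a
few lines. No auxiliary penalized estimator is introduced, no moment of a
penalized estimator is computed, and no truncation level has to be chosen. The
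probabilistic work concerns ordinary least squares only. Besides the optimality
conditions of the Lasso, we quote just two textbook results: Lyapunov's central
limit theorem and the Marcinkiewicz--Zygmund inequality.

The ingredients have precedents. The closest is Zhang (2013, Lemmas 3--6 of the
arXiv version), who compares a weighted Lasso with least squares on the true
support in his analysis of multi-stage convex relaxation, under sparse
eigenvalue conditions and sub-Gaussian noise. Part (i) of our lemma is a
full-rank form of his argument, with a quadratic penalty added. For the full
model it is close to inequality (6.3) of Zou and Zhang (2009); see also Amann
and Schneider (2018) for a comparison with least squares when $p$ is fixed.
Reading exact zeros from the optimality conditions goes back at least to Fan and
Li (2001) and Zou (2006), and Zhao and Yu (2006) already control noise
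correlations with finitely many moments. Our contribution is to observe that a
single identity handles the initial estimator, the support and the limit law
under the original assumptions.

Section 2 contains the comparison lemma. The oracle property is stated in
Section 3, together with the example for $\nu=0$. Section 4 is a short
discussion, and the proofs occupy Section 5.

\section{Gril estimators and least squares}

\subsection{The weighted criterion}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix. Let $\Q$ be a symmetric positive semi-definite $p\times p$ matrix with
diagonal $(q_1,\dots,q_p)$. For $S\subset\{1,\dots,p\}$, the matrix $\X_S$
consists of the columns of $\X$ indexed by $S$. On a vector or a $p\times p$
matrix, the subscript $S$ denotes the subvector or the principal submatrix. The
following assumption is in force throughout.

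\begin{itemize}
\item[(C1)] The eigenvalues of $\X^t\X/n$ lie in $[b,B]$ and those of $\Q$ lie
in $[d,D]$, for constants $0<b\le B$ and $0\le d\le D$.
\end{itemize}

For $\lambda_2\ge0$ and $w\in[0,\infty]^p$, put
\begin{equation}\label{crit}
\theta(w)=\arg\min_{\bb}\Big\{\|\y-\X\bb\|^2+\lambda_2\bb^t\Q\bb
+\sum_{j=1}^p w_j|\beta_j|\Big\},
\end{equation}
where $w_j=\infty$ imposes $\beta_j=0$. By (C1) the minimizer exists and is
unique. Given $\lambda_1\ge0$, $\lambda_1^*>0$ and a fixed $\gamma>0$, the two
estimators of interest are
\[
\gril=\theta(\lambda_1,\dots,\lambda_1),\qquad
\ada=\N\,\theta(\lambda_1^*\hat\omega),
\]
with $\hat\omega_j=|\gril_j|^{-\gamma}\in(0,\infty]$ and
$\N=\mathrm{diag}(1+\lambda_2q_j/n)_{1\le j\le p}$.

\subsection{A comparison inequality}

Let $\hat{\bb}^S\in\mathbb{R}^p$ be the least squares estimator based on $\X_S$,
completed by zeros outside $S$.

\begin{lem}\label{lem}
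Assume (C1). Let $w$ be finite on $S$, and set
\[
v=\hat{\bb}^S,\qquad z=2\X^t(\y-\X v),\qquad
R=\|w_S\|+2\lambda_2D\|v\|,\qquad \kappa=1+\frac{B+\lambda_2D/n}{b}.
\]
If $w_j\ge|z_j|$ for all $j\notin S$, then
\begin{enumerate}
\item[(i)] $\|\theta(w)-v\|\le R/(2bn)$;
\item[(ii)] $\theta(w)_j=0$ for every $j\notin S$ such that
$w_j>|z_j|+\kappa R$.
\end{enumerate}
\end{lem}

The lemma holds for every $\y$, so the weights may depend on the data in any
way. For $S=\{1,\dots,p\}$ the condition on $z$ is empty.

\section{The adaptive Gril estimator when $p$ diverges}

\subsection{Oracle properties}

Let $\eta=\min_{j\in\A}|\beta_j^*|$. Here are the remaining assumptions of El
Anbari and Mkhadri (2013), all limits being taken as $n\to\infty$.

\begin{itemize}
\item[(C2)] $\max_{i\le n}\sum_{j=1}^p x_{ij}^2/n\to0$.
\item[(C3)] $\E|\varepsilon_1|^{2+\delta}<\infty$ for some $\delta>0$.
\item[(C4)] $\log p/\log n\to\nu\in[0,1)$, and $\gamma>2\nu/(1-\nu)$.
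\item[(C5)] $\lambda_2q_j/n\to0$ for all $j$, and
\[
\frac{\lambda_1}{\sqrt n}\to0,\qquad \frac{\lambda_1^*}{\sqrt n}\to0,\qquad
\frac{\lambda_1^*}{\sqrt n}\,n^{\frac{(1-\nu)(1+\gamma)-1}{2}}\to\infty .
\]
\item[(C6)] $\lambda_2\|\bb^*\|/\sqrt n\to0$, and
\[
\Big(\frac{\lambda_1^*}{n}\Big)^{\frac{2\gamma}{1+\gamma}}
\frac{p\|\bb^*\|^2}{\lambda_1^{*2}}\to0,\qquad
\eta\,\min\Big\{\frac{n}{\lambda_1\sqrt p},\,
\Big(\frac{\sqrt n}{\sqrt p\,\lambda_1^*}\Big)^{1/\gamma}\Big\}\to\infty .
\]
\end{itemize}

Their Section 3.2 places these assumptions in the regime $p=n^\nu$, so that
$\nu=0$ stands for bounded dimension. We make this explicit, because
Proposition \ref{prop} shows that it cannot be omitted. For $\nu>0$ we ask
nothing of $p$ beyond (C4).

\begin{thm}\label{thm}
Assume the model (\ref{model}) and (C1)--(C6), with $p$ bounded if $\nu=0$. Let
$\Sigma_\A=\X_\A^t\X_\A$. Then the following hold.
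\begin{enumerate}
\item Selection: with probability tending to one,
$\sign\ada_j=\sign\beta_j^*$ for all $j$. In particular,
$\Pr\big(\{j:\ada_j\ne0\}=\A\big)\to1$.
\item Equivalence with the oracle:
$\|\ada-\hat{\bb}^{\A}\|=o_P(n^{-1/2})$.
\item Limit law: for every deterministic sequence of unit vectors
$\alpha\in\mathbb{R}^{|\A|}$,
\[
\alpha^t\Sigma_\A^{1/2}\big(\I+\lambda_2\Sigma_\A^{-1}\Q_\A\big)\N_\A^{-1}
\big(\ada_\A-\bb^*_\A\big)\to_d \mathrm{N}(0,\sigma^2).
\]
\end{enumerate}
\end{thm}

Parts 1 and 3 contain Theorem 3.4 of El Anbari and Mkhadri (2013). Their Theorem
3.3, which identifies AdaGril with the solution of the problem restricted to
$\A$, is now a consequence of part 1: a global minimizer supported on $\A$ also
solves the restricted problem.

\medskip\noindent{\bf Remark 1.}
The initial estimator enters only through its error bound $O_P(\sqrt{p/n})$. It
may therefore be replaced by the least squares estimator or by $\N\gril$. With
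$\Q=\I$ the latter choice gives the theorem of Zou and Zhang (2009) on AdaEnet.
The weights $|\gril_j+1/n|^{-\gamma}$ and $(|\gril_j|+1/n)^{-\gamma}$ are also
allowed: replace $\Delta$ by $\Delta+1/n$ in Step 2 of the proof.

\medskip\noindent{\bf Remark 2.}
The proof uses neither the second limit in (C6), which El Anbari and Mkhadri
added to the assumptions of Zou and Zhang, nor the first entry of the minimum in
(C6).

\subsection{The case of slowly diverging dimension}

Assumption (C4), the restriction at $\nu=0$ and the conditions on $\lambda_1^*$
in (C5) serve only to establish
\begin{equation}\label{rate}
\frac{\lambda_1^*\,n^{(\gamma-1)/2}}{p^{\gamma/2+1/(2+\delta)}}\to\infty .
\end{equation}
Hence Theorem \ref{thm} remains true for $\nu=0$ and unbounded $p$, provided that
(\ref{rate}) holds. Some additional condition is unavoidable there, since for
$\nu=0$ the last limit in (C5) ignores the growth of $p$.

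\begin{prop}\label{prop}
There is a sequence of Gaussian models and tuning parameters satisfying
(C1)--(C6), with $\nu=0$ and $p\to\infty$, for which
$\Pr\big(\{j:\ada_j\ne0\}=\A\big)\to0$.
\end{prop}

\section{Discussion}

The argument is short because of the point at which the comparison is centered.
At $\bb^*$, the gradient of the squared loss on $\A$ has size $\sqrt{n|\A|}$,
and a comparison there yields only a rate of convergence. At $\hat{\bb}^\A$ this
gradient vanishes. Only the two penalties remain, and (C6) makes their
contribution $o_P(\sqrt n)$. The matrix $\Q$ enters through its positivity and
its norm alone, so AdaGril is no harder than the adaptive Lasso. The lower
eigenvalue bound in (C1) is essential to this proof and forces $p\le n$. The
grouping effect and the sparsity inequalities of El Anbari and Mkhadri (2013)
are separate results, which we neither use nor reprove.

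\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
Write $\theta=\theta(w)$, $u=\theta-v$ and
$g=2\X^t(\y-\X\theta)-2\lambda_2\Q\theta$. The optimality conditions for
(\ref{crit}) are $|g_j|\le w_j$ for all $j$, with $g_j=w_j\sign\theta_j$
whenever $\theta_j\ne0$. By the definitions of $z$ and $g$,
\begin{equation}\label{key}
z-g=2(\X^t\X+\lambda_2\Q)u+2\lambda_2\Q v .
\end{equation}
For $j\in S$ the normal equations give $z_j=0$, so $u_j(z_j-g_j)\le w_j|u_j|$.
For $j\notin S$ we have $u_j=\theta_j$ and $|z_j|\le w_j$, so
$u_j(z_j-g_j)\le0$. Multiplying (\ref{key}) by $u^t$, we obtain
\[
2bn\|u\|^2\le u^t(z-g)-2\lambda_2u^t\Q v\le R\|u\|,
\]
which is (i). Substituting (i) into (\ref{key}) gives $\|z-g\|\le\kappa R$. For
$j$ as in (ii) it follows that $|g_j|<w_j$, and hence $\theta_j=0$.
\end{proof}

We recall the inequality of Marcinkiewicz and Zygmund (1937). For $r\ge2$ there
is a constant $C_r$ such that
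$\E|\sum_i\xi_i|^r\le C_r\E(\sum_i\xi_i^2)^{r/2}$ for all independent centered
$\xi_1,\dots,\xi_n$ in $L^r$. With Minkowski's inequality in $L^{r/2}$, it gives
\begin{equation}\label{mz}
\E|a^t\be|^r\le C_r\|a\|^r\,\E|\varepsilon_1|^r
\qquad\mbox{for every fixed }a\in\mathbb{R}^n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $r=2+\delta$, $\rho=\sqrt{p/n}$ and $m=\sqrt n\,p^{1/r}\ge\sqrt n$.

\smallskip\noindent\emph{Step 1: rates.}
The left side of (\ref{rate}) equals $\lambda_1^*\rho^{-\gamma}/m$. It is the
last quantity in (C5) multiplied by $n^{\nu(1+\gamma)/2}p^{-\gamma/2-1/r}$. This
factor is $n^{\nu(1/2-1/r)+o(1)}\to\infty$ if $\nu>0$, and it is bounded away
from zero if $\nu=0$ and $p$ is bounded. Thus (\ref{rate}) holds. Together with
the last limit in (C6), we have
\begin{equation}\label{two}
\lambda_1^*\rho^{-\gamma}/m\to\infty,\qquad
\lambda_1^*\sqrt p\,\eta^{-\gamma}/\sqrt n\to0 .
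\end{equation}
Dividing the second expression by the first shows that $\rho=o(\eta)$. Since
$\eta\le\|\bb^*\|$, the first limit in (C6) now gives
\begin{equation}\label{ridge}
\lambda_2(\|\bb^*\|+\rho)=o(\sqrt n).
\end{equation}
As $\rho\ge n^{-1/2}$, this implies $\lambda_2=o(n)$, and so $\kappa=O(1)$.

\smallskip\noindent\emph{Step 2: the lemma on the full model.}
For any deterministic $S\supset\A$, we have
$\E\|\hat{\bb}^S-\bb^*\|^2=\sigma^2\,\mathrm{tr}\{(\X_S^t\X_S)^{-1}\}
\le\sigma^2\rho^2/b$. Hence, using (\ref{ridge}),
\begin{equation}\label{ols}
\|\hat{\bb}^S-\bb^*\|=O_P(\rho),\qquad \lambda_2\|\hat{\bb}^S\|=o_P(\sqrt n).
\end{equation}
Apply Lemma \ref{lem}(i) with $S=\{1,\dots,p\}$ and all weights equal to
$\lambda_1$. Here $R=\lambda_1\sqrt p+o_P(\sqrt n)=o_P(n\rho)$ by (C5), so
$\Delta:=\|\gril-\bb^*\|=O_P(\rho)$. In particular $\Delta\le\eta/2$ with
probability tending to one.

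From now on let $w=\lambda_1^*\hat\omega$. On the event $\Delta\le\eta/2$ we have
$w_j\le\lambda_1^*(\eta/2)^{-\gamma}$ for $j\in\A$, while
$w_j\ge\lambda_1^*\Delta^{-\gamma}$ for $j\notin\A$. By (\ref{two}),
\begin{equation}\label{weights}
\|w_\A\|=o_P(\sqrt n),\qquad
\min_{j\notin\A}w_j/m\to\infty\quad\mbox{in probability}.
\end{equation}

\smallskip\noindent\emph{Step 3: the lemma on the true model.}
Take $S=\A$. Then $R=o_P(\sqrt n)$ by (\ref{ols}) and (\ref{weights}). If
$\mathbf{P}$ is the orthogonal projection onto the range of $\X_\A$, then
$z_j=2\mathbf{x}_j^t(\I-\mathbf{P})\be$ and
$\|(\I-\mathbf{P})\mathbf{x}_j\|\le\sqrt{Bn}$. So (\ref{mz}) gives
$\sum_j\E|z_j|^r=O(m^r)$, whence $\max_j|z_j|+\kappa R=O_P(m)$. By
(\ref{weights}), with probability tending to one $w_j>|z_j|+\kappa R$ for all
$j\notin\A$. Lemma \ref{lem} then shows that $\theta=\theta(w)$ satisfies
\[
\Pr(\theta_j=0\mbox{ for all }j\notin\A)\to1,\qquad
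\|\theta-\hat{\bb}^\A\|=o_P(n^{-1/2}).
\]
It follows from (\ref{ols}) that $\|\theta-\bb^*\|=O_P(\rho)=o_P(\eta)$, so the
signs on $\A$ are also correct with probability tending to one. Multiplication
by $\N$ preserves signs, and
$\|\N\theta-\theta\|\le\lambda_2D\|\theta\|/n=o_P(n^{-1/2})$ by (\ref{ridge}).
This proves parts 1 and 2.

\smallskip\noindent\emph{Step 4: the limit law.}
Let $h=\ada_\A-\bb_\A^*$ and
$\mathbf{M}=(\I+\lambda_2\Sigma_\A^{-1}\Q_\A)\N_\A^{-1}$. We have
$\|h\|=O_P(\rho)$ and $\|\mathbf{M}-\I\|\le(1+1/b)\lambda_2D/n$, so
$\|\mathbf{M}h-h\|=o_P(n^{-1/2})$ by (\ref{ridge}). By part 2, $h$ is within
$o_P(n^{-1/2})$ of $\Sigma_\A^{-1}\X_\A^t\be$. Since
$\|\Sigma_\A^{1/2}\|\le\sqrt{Bn}$,
\[
\alpha^t\Sigma_\A^{1/2}\mathbf{M}h=a^t\be+o_P(1),\qquad
a=\X_\A\Sigma_\A^{-1/2}\alpha .
\]
Here $\|a\|=1$, and $\max_ia_i^2\le\max_i\sum_jx_{ij}^2/(bn)\to0$ by (C2).
Therefore
$\sum_i\E|a_i\varepsilon_i|^{r}\le\E|\varepsilon_1|^{r}\max_i|a_i|^\delta\to0$,
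and Lyapunov's theorem gives $a^t\be\to_d\mathrm{N}(0,\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
For large $n$, let $p=\lfloor\log n\rfloor$ and
$x_{ij}=\sqrt2\cos\{\pi j(i-\frac12)/n\}$. The columns are centered,
$\X^t\X=n\I$ and $\sum_jx_{ij}^2\le2p$. Take standard normal errors and
\[
\bb^*=(1,0,\dots,0)^t,\quad \Q=\I,\quad \gamma=1,\quad
\lambda_2=0,\quad \lambda_1=2,\quad \lambda_1^*=\log p .
\]
Then $\nu=0$. The last quantity in (C5) is $\log p$, the second quantity in (C6)
is $p/(n\log p)$, and the other requirements in (C1)--(C6) are immediate.

The variables $\zeta_j=\mathbf{x}_j^t\y/\sqrt n$, $2\le j\le p$, are independent
standard normal. The criterion (\ref{crit}) separates, and
$|\theta(w)_j|=(\sqrt n|\zeta_j|-w_j/2)_+/n$. Suppose that $\zeta_j^2>\log p$.
For large $n$ we get $|\gril_j|\ge|\zeta_j|/(2\sqrt n)$, so that
\[
\lambda_1^*\hat\omega_j/2\le\sqrt n\,(\log p)/|\zeta_j|<\sqrt n\,|\zeta_j|,
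\]
and the null variable $j$ is selected. Now $\Pr(\zeta_j^2>\log p)$ is of order
$(p\log p)^{-1/2}$. By independence, at least one of these $p-1$ events occurs
with probability tending to one.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}

\item Amann, N. and Schneider, U. (2018). Uniform asymptotics and confidence
regions based on the adaptive Lasso with partially consistent tuning.
arXiv:1810.02665.

\item El Anbari, M. and Mkhadri, A. (2013). The adaptive Gril estimator with a
diverging number of parameters. arXiv:1302.6390.

\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} {\bf 96},
1348--1360.

\item Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions
ind\'ependantes. \emph{Fund. Math.} {\bf 29}, 60--90.

\item Slawski, M., zu Castell, W. and Tutz, G. (2010). Feature selection guided
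by structural information. \emph{Ann. Appl. Stat.} {\bf 4}, 1056--1080.
arXiv:1011.2315.

\item Yang, Y. and Yang, H. (2014). Adaptive elastic net and Separate Selection
from Least Squares for ultra-high dimensional regression models.
arXiv:1410.3566.

\item Zhang, T. (2013). Multi-stage convex relaxation for feature selection.
\emph{Bernoulli} {\bf 19}, 2277--2293. arXiv:1106.0565.

\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso.
\emph{J. Mach. Learn. Res.} {\bf 7}, 2541--2563.

\item Zou, H. (2006). The adaptive Lasso and its oracle properties.
\emph{J. Amer. Statist. Assoc.} {\bf 101}, 1418--1429.

\item Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a
diverging number of parameters. \emph{Ann. Statist.} {\bf 37}, 1733--1751.
arXiv:0908.1836.

\end{list}
\end{document}
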